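# Learning Gaussian Models from Distributed Features: The Exact Risk–Communication Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** In feature-distributed learning, $K$ parties hold different coordinates of the same $n$ samples and must communicate to learn how these coordinates depend on one another. For vector-valued data, the smallest achievable error has been known only up to constant or logarithmic factors. We determine it exactly, to first order in $n$, for Gaussian data. The main result covers two parties with an arbitrary covariance matrix, and any number of parties that communicate along a tree on which the data are Markov. The dimensions, the number of rounds and the rate of each directed link are arbitrary. An optimal protocol is worth as much as the pooled sample covariance with the block across each link observed in additive noise. The precision of this noise is a difference of two Kronecker products, and the rates constrain the determinants of the factors. The converse bounds the Fisher information at every sample size and rests on a new extremal inequality for Gaussian laws. A matching protocol sends one long message in each direction. We evaluate the tradeoff for vertical federated regression and for multi-view models. We also find the exact minimax risk of covariance estimation by $K$ parties who share a blackboard, with no Markov assumption.

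## I. Introduction

Communication is often the scarce resource when training data are stored at several sites. Much of the theory concerns sites that hold different samples from one distribution [1], [2]. The problem changes when the sites hold different *features* of the same samples. Each site can then learn its own marginal law for free, but a predictor needs the dependence between sites, which no site can see alone. Each site also has side information about what the others will say.

Zhang and Berger [3] and Han and Amari [5] gave achievable variances for estimation from separately compressed observations, and Ahlswede and Burnashev [4] gave a multi-letter lower bound. For a single Gaussian correlation $\rho$ and unlimited samples, Hadar, Liu, Polyanskiy and Shayevitz [7] found the exact worst-case risk under interaction. Their local upper and lower bounds differ by a factor $(1+|\rho|)^2$.

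Less is known for vectors. Hadar and Shayevitz [6] constructed estimators of Gaussian cross-correlation matrices, without a matching converse. Rahmani, Yassaee and Aref [8] determined the sample and communication complexity of covariance estimation up to logarithmic factors, and showed that interaction can reduce it. Later work bounds the order of the risk under sparsity [9] and, for regression, under differential privacy [10]. These results do not say how much accuracy one more bit per sample buys, which features should be described, or whether many rounds improve the constant.

We answer these questions for Gaussian data. Suppose that two parties hold vectors $X$ and $Y$, and let $P^0=\operatorname{Cov}(X|Y)^{-1}$ and $Q^0=\operatorname{Cov}(Y|X)^{-1}$. At rates $R_{12}$ and $R_{21}$, the best they can do is to obtain the sample cross-covariance plus noise of covariance

$$
\frac1n\big(P\otimes Q-P^0\otimes Q^0\big)^{-1},
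$$

where they may choose any $P\succeq P^0$ and $Q\succeq Q^0$ with $\det P\le e^{2R_{12}}\det P^0$ and $\det Q\le e^{2R_{21}}\det Q^0$.

The difficulty is the converse. Given a transcript, the data are no longer Gaussian, and the Fisher information that is lost is not a function of their second moments. The usual maximum-entropy argument therefore does not suffice.

### A. Example: Vertical Federated Learning

Suppose that a retailer and a bank hold different attributes of the same customers, and that the bank also holds the labels. A common way to fit a joint linear model is to exchange partial predictions and residuals over many rounds. For Gaussian features that are uncorrelated across the two sites, our results show that these two scalars are the optimal quantities to describe. Once the parameters are roughly known, one exchange suffices.

### B. Main Contributions

- In Section III-A, we bound the Fisher information matrix of every interactive protocol on a tree network. We then determine the local minimax risk for every smooth submodel, quadratic loss and tuple of directed rates.
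- In Section III-B, we reduce the answer to a two-sided water-filling problem in diagonal cases. This gives explicit tradeoffs for regression and multi-view learning.
- In Section III-C, we find the exact minimax risk of estimating an unstructured covariance matrix with $K$ parties.
- In Section IV, we give a protocol that attains the bounds.

Several ingredients come from earlier work. We condition on the past of one sequence and the future of the other, as in Kaspi [11]. Combining a chain rule with a rotation to prove Gaussian optimality follows Geng and Nair [12]; our version rotates one unknown law with many Gaussian copies and needs no extremizer. Describing an encoder by a conditional MMSE matrix, charged through its log-determinant, is a device from vector Gaussian CEO converses [13], [14]. Appending local statistics at zero rate appears in [5], and our channel simulation combines [15] and [16].

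### C. Notation

Logarithms are natural, and a bit counts as $\log 2$ nats. Matrices carry the inner product $\langle C,M\rangle=\operatorname{tr}(C^\top M)$. For symmetric $P,Q$, the operator $C\mapsto PCQ$ is written $P\otimes Q$. The block-diagonal matrix with $n$ copies of $M$ is $M^{(n)}$. We write $\operatorname{mmse}(X|Y)=\mathbb E\operatorname{Cov}(X|Y)$, and $h$ for differential entropy. Finally,

$$
g(r)=\frac1{e^{2r}-1},\qquad g(0)=\infty,\qquad 0\cdot\infty=0 .
$$

## II. Problem Formulation

Fix a tree with vertices $1,\dots,K$, and orient each edge. Party $k$ observes $X_k\in\mathbb R^{d_k}$. The vector $\mathbf X=(X_1,\dots,X_K)$ is centered Gaussian with nonsingular covariance. It is Markov on the tree, meaning that block $(i,j)$ of the inverse covariance vanishes for distinct nonadjacent $i,j$. For $K=2$ this is no restriction. For a star, it says that the leaves are conditionally independent views of the center.

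Let $t(\mathbf X)$ list the entries on and above the diagonal of each $X_kX_k^\top$ (the *vertex blocks*) and all entries of $X_iX_j^\top$ for each edge $(i,j)$ (the *edge blocks*). Our laws form a regular exponential family with sufficient statistic $t$. We index them by $\theta=\mathbb E\,t(\mathbf X)$ and put $\Gamma=\operatorname{Cov}t(\mathbf X)$. The score of one sample is $\Gamma^{-1}(t(\mathbf X)-\theta)$.

Party $k$ holds its part $X_k^n$ of $n$ independent samples, private coins, and public coins $W$. A *protocol* is any finite sequence of rounds. In each round, a specified party sends a word to a specified neighbor. The word may depend on everything the sender has seen. It belongs to a finite prefix-free code determined by $W$ and the earlier words on that link. The protocol has *rates* $R=(R_{ij})$ at $\theta$ if the expected total length sent from $i$ to $j$ is at most $nR_{ij}$.

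A designated party computes the estimate from its view $\mathcal V$, which consists of its data, the coins it knows and the words it received. The Fisher information $J_{\mathcal V}(\theta)$ is the covariance of the conditional expectation of the $n$-sample score given $\mathcal V$.

A *model* is a continuously differentiable map $\eta\mapsto\theta(\eta)$ whose Jacobian $G$ at a point $\eta_0$ has full column rank. The loss is $(\hat\eta-\eta)^\top H(\hat\eta-\eta)$ with $H\succeq0$. A singular $H$ allows for nuisance parameters.

**Definition 1.** Let

$$
\mathrm{Risk}_{n,\delta}(R)=\inf\ \sup_{|\eta-\eta_0|\le\delta}n\,\mathbb E_\eta\,(\hat\eta-\eta)^\top H(\hat\eta-\eta),
$$

where the infimum is over estimators and protocols with rates $R_{ij}+n^{-1/2}$ throughout this ball. The *optimal risk* $\mathrm{Risk}(R)$ is the common value of $\lim_{\delta\to0}\liminf_n\mathrm{Risk}_{n,\delta}(R)$ and $\lim_{\delta\to0}\limsup_n\mathrm{Risk}_{n,\delta}(R)$, when they agree.

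The allowance $n^{-1/2}$ lets a party of rate zero report a few numbers.

## III. Risk–Communication Tradeoffs

### A. Fisher Information and Optimal Risk

For an edge $e=(i,j)$, write

$$
\operatorname{Cov}\begin{pmatrix}X_i\\X_j\end{pmatrix}^{-1}=\begin{pmatrix}P_e^0&-F_e\\-F_e^\top&Q_e^0\end{pmatrix}.
$$

**Definition 2.** A *design* $D=(P_e,Q_e)_e$ is *feasible* at $(\theta,R)$ if, on every edge $e=(i,j)$,

$$
P_e\succeq P_e^0,\quad Q_e\succeq Q_e^0,\quad 
\tfrac12\log\frac{\det P_e}{\det P_e^0}\le R_{ij},\quad
\tfrac12\log\frac{\det Q_e}{\det Q_e^0}\le R_{ji}. \tag{1}
$$

It is *regular* if every $N_e=P_e\otimes Q_e-P_e^0\otimes Q_e^0$ is positive definite.

For operators $A=(A_e)_e$, let $[A]$ be the block-diagonal matrix equal to $A_e$ on edge block $e$ and to zero on the vertex blocks. For a regular design, put

$$
J_D=\big(\Gamma+[N^{-1}]\big)^{-1}. \tag{2}
$$

This extends continuously to all designs, by (13) below.

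**Theorem 1.** *If a protocol on $n$ samples has rates $R$ at $\theta$, then $J_{\mathcal V}(\theta)\preceq nJ_D$ for some design $D$ feasible at $(\theta,R)$.*

*Proof.* See Sections V-A and V-B. ∎

**Theorem 2.** *Suppose that $R_{ij}+R_{ji}>0$ on every edge. Then the optimal risk exists and*

$$
\mathrm{Risk}(R)=\inf_D\ \operatorname{tr}\!\big(H\,(G^\top J_DG)^{-1}\big), \tag{3}
$$

*where $D$ ranges over the regular designs feasible at $(\theta(\eta_0),R)$. This value is approached by one simultaneous message in each direction of each link, followed by $O(\log n)$ further nats.*

*Proof.* See Section V-C. ∎

**Remark 1.** Neither extra rounds nor time-sharing lowers the risk. Section V-B also shows that $J_D$ is concave along matrix geometric means, so every local minimum of (3) is global.

**Remark 2.** For $K\ge3$, Theorems 1 and 2 need the Markov assumption. In particular, they do not cover general regression with features at three or more sites.

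### B. Regression and Multi-View Models

When all of $\theta$ is unknown, $G$ is square. With $\tilde H=G^{-\top}HG^{-1}$ and $\tilde H_e$ its diagonal block at $e$, (3) becomes

$$
\mathrm{Risk}(R)=\operatorname{tr}(\tilde H\Gamma)+\sum_e\inf_{P_e,Q_e}\operatorname{tr}(\tilde H_eN_e^{-1}). \tag{4}
$$

The first term is the risk with pooled data. Each remaining term is the price of one link.

**Proposition 1.** *Suppose that, after invertible linear changes of coordinates at the two ends of $e=(i,j)$, we have $P_e^0=I$, $Q_e^0=I$ and $\langle C,\tilde H_eC\rangle=\sum_{a,b}h_{ab}C_{ab}^2$. Then the price of $e$ is*

$$
\min\Big\{\sum_{a,b}h_{ab}\,g(r_a+s_b):\ r_a,s_b\ge0,\ \sum_ar_a\le R_{ij},\ \sum_bs_b\le R_{ji}\Big\}. \tag{5}
$$

**Corollary 1 (vertical federated regression).** *Let party 1 hold $X\in\mathbb R^p$, and let party 2 hold $Z\in\mathbb R^q$, $q\ge0$, together with*

$$
Y=\beta^\top X+\alpha^\top Z+\mathcal N(0,\sigma^2).
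$$

*The coefficients, $\sigma^2$ and the covariance of $(X,Z)$ are all unknown. The loss is the excess prediction error under the feature covariance at $\eta_0$, where $X$ and $Z$ are uncorrelated. Put $\kappa=\operatorname{Var}(\beta^\top X)/(\sigma^2+\operatorname{Var}(\beta^\top X))$ at $\eta_0$. The optimal risk at total rate $R_{12}+R_{21}=R_{\rm sum}>0$ is*

$$
\sigma^2\Big[p+q+(1-\kappa)\,g(R_{\rm sum})+\min_{0\le r\le R_{\rm sum}}\big\{\kappa q\,g(r)+(p-1)\,g(R_{\rm sum}-r)\big\}\Big].
$$

**Corollary 2 (multi-view learning).** *Let the center $0$ of a star hold $Y\in\mathbb R^{d_0}$ with covariance $\Sigma_0$, and let leaf $k$ hold $X_k=\Phi_kY+\mathcal N(0,\Sigma_k)$. All parameters are unknown. Take the loss $\sum_k\|\Sigma_k^{-1/2}(\hat\Phi_k-\Phi_k)\Sigma_0^{1/2}\|_F^2$, with weights evaluated at $\eta_0$. If $\rho_{k1},\dots,\rho_{kd_0}$ are the canonical correlations of $(X_k,Y)$, padded with zeros, then*

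$$
\mathrm{Risk}(R)=\sum_kd_k\Big[d_0+\min_{s_b\ge0,\ \sum_bs_b\le R_{0k}}\ \sum_{b=1}^{d_0}(1-\rho_{kb}^2)\,g\Big(\frac{R_{k0}}{d_k}+s_b\Big)\Big].
$$

*Proof.* The proposition and both corollaries are proved in Section V-D. ∎

**Remark 3.** In Corollary 1, rate $r$ describes the partial prediction $\beta^\top X$, and the rest describes the partial residual $Y-\alpha^\top Z$. For $q=0$, one bit per sample gives risk $\sigma^2(4p-\kappa)/3$, at most $4/3$ of the pooled risk in every dimension. In general both directions are needed. By (5), the price is at least $\sigma^2\kappa q\,g(R_{\rm sum}/q)$ if $R_{12}=0$, and at least $\sigma^2(p-1)\,g(R_{\rm sum}/(p-1))$ if $R_{21}=0$. These grow quadratically with the dimension, whereas the two-way price grows linearly.

### C. Unstructured Covariance on a Blackboard

We now drop the tree and the Markov assumption. Let $\mathbf X\sim\mathcal N(0,\Sigma)$ and $d=\sum_kd_k$. All words are written on a public board, with codes determined by $W$ and the board so far. Party $k$ writes at most $nR_k+\sqrt n$ nats in expectation. The estimate is a function of the board and $W$.

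**Theorem 3.** *For all $R_1,\dots,R_K>0$,*

$$
\lim_{n\to\infty}\ \inf\ \sup_{0\prec\Sigma\preceq I}n\,\mathbb E\|\hat\Sigma-\Sigma\|_F^2=d(d+1)+\sum_{i\ne j}d_id_j\,g\Big(\frac{R_i}{d_i}+\frac{R_j}{d_j}\Big),
$$

*where the infimum is over protocols and estimators and the sum is over ordered pairs.*

*Proof.* See Section V-E. ∎

**Remark 4.** The bounds of [8] are non-asymptotic and allow sub-Gaussian data. Theorems 2 and 3 keep the dimensions fixed as $n$ grows, and give exact constants.

## IV. An Optimal Protocol

Fix $\theta_0$ and a regular design. On an edge $(i,j)$, drop the index $e$ and write $X=X_i$, $Y=X_j$, $\Omega_1=P-P^0$ and $\Omega_2=Q-Q^0$. All matrices are evaluated at $\theta_0$.

**Algorithm 1.**

1. On each edge, one word in each direction makes
$$U=\Omega_1X+\xi_1,\qquad V=\Omega_2Y+\xi_2$$
known at both ends, for all $n$ samples. The noises $\xi_1\sim\mathcal N(0,\Omega_1)$ and $\xi_2\sim\mathcal N(0,\Omega_2)$ are independent of the data and of all other noises. Lemma 2 implements this step.
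2. Party $i$ averages $T_1=PXV^\top-\xi_1X^\top F$ over the samples. Party $j$ averages $T_2=U(Q^0Y-\xi_2)^\top-FY\xi_2^\top$. Every party $k$ averages $X_kX_k^\top$.
3. The averages are truncated to $[-n,n]$, rounded to multiples of $1/n$ and forwarded to the designated party.
4. That party forms $\hat\theta$ from the vertex averages and the edge blocks $N^{-1}(\bar T_1+\bar T_2)$.

Expanding the products gives

$$
T_1+T_2=N(XY^\top)+\zeta,\qquad 
\zeta=(P^0X-FY)\xi_2^\top+\xi_1(Q^0Y-F^\top X)^\top-\xi_1\xi_2^\top. \tag{6}
$$

Given the data, the terms $\zeta$ on different edges are independent and have mean zero. Under $\theta_0$, the vectors $P^0X-FY$ and $Q^0Y-F^\top X$ have covariances $P^0$ and $Q^0$. The three summands of $\zeta$ are uncorrelated, so

$$
\operatorname{Cov}\zeta=P^0\otimes\Omega_2+\Omega_1\otimes Q^0+\Omega_1\otimes\Omega_2=N. \tag{7}
$$

Let $\tilde\theta$ be the output in the absence of decoding errors, truncation and rounding. It is unbiased at every $\theta$. Its covariance at $\theta_0$ is exactly $(\Gamma+[N^{-1}])/n=J_D^{-1}/n$.

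## V. Proofs

### A. An Extremal Inequality

Fix a matrix $F$. Let $\gamma_{P,Q}$ be the centered Gaussian law of $(X,Y)$ with precision matrix $\left(\begin{smallmatrix}P&-F\\-F^\top&Q\end{smallmatrix}\right)\succ0$. Define the self-adjoint operator

$$
L(C)=PCQ+FC^\top F .
$$

Put $\tilde C=P^{1/2}CQ^{1/2}$ and $\tilde F=P^{-1/2}FQ^{-1/2}$. Then $\langle C,FC^\top F\rangle=\operatorname{tr}((\tilde C^\top\tilde F)^2)$ and $\|\tilde F\|_{\rm op}<1$, so

$$
0\prec L\prec2\,P\otimes Q. \tag{8}
$$

For a law $\mu$ of $(X,Y)$, the part of a bilinear form that cannot be split between the parties is measured by

$$
\operatorname{res}_\mu(M)=\inf_{u,v\in L^2}\mathbb E_\mu\big(X^\top MY-u(X)-v(Y)\big)^2 .
$$

We bound this quantity with a test function. Let $f\propto\exp(x^\top Fy-\varphi(x)-\psi(y))$ be a strongly log-concave density, where $\varphi$ and $\psi$ have continuous bounded Hessians. Put $\partial_C=\sum_{a,b}C_{ab}\,\partial_{x_a}\partial_{y_b}$ and

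$$
\tau_C=\frac{\partial_Cf}{f}=\langle C,F\rangle+(Fy-\nabla\varphi)^\top C\,(F^\top x-\nabla\psi).
$$

Integration by parts gives

$$
\begin{gathered}
\mathbb E[\tau_C|X]=\mathbb E[\tau_C|Y]=0,\qquad \mathbb E[\tau_C\,X^\top MY]=\langle C,M\rangle,\\
\mathbb E\tau_C^2=\mathbb E\,\partial_C\tau_C=\mathbb E\langle C,\nabla^2\varphi\;C\,\nabla^2\psi\rangle+\langle C,FC^\top F\rangle .
\end{gathered} \tag{9}
$$

Under $\gamma_{P,Q}$, the function $\tau_C$ equals $x^\top L(C)y$ plus a quadratic in $x$ and a quadratic in $y$. It is therefore the exact residual, and

$$
\operatorname{res}_{\gamma_{P,Q}}(M)=\langle M,L^{-1}M\rangle. \tag{10}
$$

**Lemma 1.** *Let $\gamma=\gamma_{P,Q}$ and $\gamma^0=\gamma_{P^0,Q^0}$. Given finitely many matrices $C_l$, put*

$$
M_l=L(C_l),\qquad A_1=\sum_lPC_lQC_l^\top P,\qquad A_2=\sum_lQC_l^\top PC_lQ .
$$

*Let $\lambda_1,\lambda_2\ge0$ be such that $\Lambda_1=\lambda_1P-A_1\succeq0$ and $\Lambda_2=\lambda_2Q-A_2\succeq0$. Define*

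$$
\begin{aligned}
\Psi(\mu)=\sum_l\operatorname{res}_\mu(M_l)&+\operatorname{tr}\big(\Lambda_1\operatorname{mmse}_\mu(X|Y)\big)-2\lambda_1h_\mu(X|Y)\\
&+\operatorname{tr}\big(\Lambda_2\operatorname{mmse}_\mu(Y|X)\big)-2\lambda_2h_\mu(Y|X).
\end{aligned}
$$

*Then $\Psi(\mu)\ge\Psi(\gamma)$ for every probability law $\mu\propto a(x)b(y)\gamma^0$ with $a,b$ measurable and $[0,1]$-valued.*

*Proof.* We spread the non-Gaussian part of $\mu$ over $m$ coordinates. Each coordinate is then within $O(1/m)$ of $\gamma$, and the first-order terms of $\Psi$ cancel.

**Step 1: Smoothing.** Convolve $a$ and $b$ with $\mathcal N(0,\epsilon I)$, multiply by $1-\epsilon$ and add $\epsilon$. As $\epsilon\to0$, the resulting densities converge almost everywhere to that of $\mu$ and are dominated by a multiple of $\gamma^0$. Joint and marginal entropies converge by dominated convergence, since $|z\log z|=O(\sqrt z)$ for bounded $z$. Each other term of $\Psi$ is an infimum, over bounded predictors, of expectations that converge. Hence $\Psi(\mu)\ge\limsup\Psi(\mu_\epsilon)$. We may thus assume that $a,b$ are smooth and bounded away from zero, with bounded first and second derivatives.

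**Step 2: Rotation.** Write $\mu\propto e^{\chi_1(x)+\chi_2(y)}\gamma$, where $e^{\chi_1(x)}=a(x)e^{x^\top(P-P^0)x/2}$ and $\chi_2$ is defined likewise. Let $(X_i,Y_i)_{i=1}^m$ have the law

$$
\nu\propto\exp\Big\{\chi_1\Big(\frac{\sum_ix_i}{\sqrt m}\Big)+\chi_2\Big(\frac{\sum_iy_i}{\sqrt m}\Big)\Big\}\prod_{i=1}^m\gamma(x_i,y_i).
$$

Let $\Psi_m$ be the functional $\Psi$ built from $M_l^{(m)},\Lambda_1^{(m)},\Lambda_2^{(m)}$. It is unchanged when the same orthogonal $m\times m$ matrix acts on the index $i$ of both sequences. A matrix with first row $m^{-1/2}(1,\dots,1)$ turns $\nu$ into the product of $\mu$ and $m-1$ copies of $\gamma$. On products, the residuals are subadditive and the other terms are additive. Therefore

$$
\Psi_m(\nu)\le\Psi(\mu)+(m-1)\Psi(\gamma). \tag{11}
$$

**Step 3: The conditional laws are nearly Gaussian.** Let $Z_i=(X_{<i},Y_{>i})$. Integrating out $x_{>i}$ and $y_{<i}$ shows that the density of $(X_i,Y_i)$ given $Z_i$ is proportional to

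$$
\gamma(x,y)\exp\big\{\chi_{1,s}(x/\sqrt m+c)+\chi_{2,s'}(y/\sqrt m+c')\big\}.
$$

Here $c,c'$ depend on $Z_i$, $s=(m-i)/m$, $s'=(i-1)/m$, and

$$
e^{\chi_{1,s}}=e^{\chi_1}*\mathcal N(0,sP^{-1}),\qquad e^{\chi_{2,s'}}=e^{\chi_2}*\mathcal N(0,s'Q^{-1}).
$$

With $B_s=((1-s)P+sP^0)^{-1}$, completing the square gives

$$
e^{\chi_{1,s}(z)}\propto e^{z^\top(P-P^0)B_sPz/2}\ \mathbb E\,a(B_sPz+\xi),\qquad\xi\sim\mathcal N(0,sB_s).
$$

By Step 1, $\nabla^2\chi_{1,s}$ is bounded uniformly in $z$ and $s\in[0,1]$. The same holds for $\chi_{2,s'}$. For large $m$, the conditional density therefore has the form required for (9). Its Hessians $\tilde P_i=\nabla^2\varphi(X_i)$ and $\tilde Q_i=\nabla^2\psi(Y_i)$ are uniformly within $O(1/m)$ of $P$ and $Q$. Put $\Delta_i=\mathbb E\tilde P_i-P$ and $\Delta_i'=\mathbb E\tilde Q_i-Q$.

**Step 4: The residual terms.** The density of $\nu$ is a function of the $x_i$, times a function of the $y_i$, times $\prod_ie^{x_i^\top Fy_i}$. Consequently, for every $i$,

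$$
X_{\ge i}\ \text{and}\ Y_{<i}\ \text{are independent given}\ (X_{<i},Y_{\ge i}). \tag{12}
$$

Fix $l$, and let $\tau_i$ be the test function $\tau_{C_l}$ of the conditional law in Step 3. By (9), and by (12) at $i$ and at $i+1$,

$$
\mathbb E[\tau_i\,|\,X_{<i},Y_{\le m}]=0,\qquad\mathbb E[\tau_i\,|\,X_{\le m},Y_{>i}]=0 .
$$

Thus $\tau_i$ is orthogonal to every function of one sequence alone, to $X_j^\top M_lY_j$ for $j\ne i$, and to $\tau_j$ for $j<i$. Apply $\mathbb E\,w^2\ge2\mathbb E\,w\tau-\mathbb E\,\tau^2$ with $\tau=\sum_i\tau_i$ and $w$ any error in the definition of the residual. This gives

$$
\operatorname{res}_\nu(M_l^{(m)})\ge\sum_i\big(2\langle C_l,M_l\rangle-\mathbb E\tau_i^2\big).
$$

By (9),

$$
\mathbb E\tau_i^2=\langle C_l,M_l\rangle+\operatorname{tr}(C_lQC_l^\top\Delta_i)+\operatorname{tr}(C_l^\top PC_l\Delta_i')+O(m^{-2}).
$$

Summing over $l$ and using (10), the residual terms of $\Psi_m(\nu)$ are at least

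$$
m\sum_l\operatorname{res}_\gamma(M_l)-\sum_i\operatorname{tr}(P^{-1}A_1P^{-1}\Delta_i)-\sum_i\operatorname{tr}(Q^{-1}A_2Q^{-1}\Delta_i')-O(1/m).
$$

**Step 5: The entropy and MMSE terms.** Let $E_i=\operatorname{mmse}(X_i|Y_i,Z_i)$. By (12),

$$
h(X_{\le m}|Y_{\le m})=\sum_ih(X_i|Y_i,Z_i),\qquad\operatorname{mmse}(X_i|Y_{\le m})\succeq E_i .
$$

The Brascamp–Lieb inequality [17, Theorem 4.1], applied to linear functions, states that a density $e^{-\phi}$ with $\nabla^2\phi\succ0$ has covariance at most $\mathbb E(\nabla^2\phi)^{-1}$. Hence

$$
E_i\preceq\mathbb E\tilde P_i^{-1}=P^{-1}-P^{-1}\Delta_iP^{-1}+O(m^{-2}).
$$

The maximum-entropy bound and the concavity of $\log\det$ give

$$
2h(X_i|Y_i,Z_i)\le2h_\gamma(X|Y)+\operatorname{tr}\big(P(E_i-P^{-1})\big).
$$

Since $\Lambda_1-\lambda_1P=-A_1\preceq0$, we obtain

$$
\begin{aligned}
\operatorname{tr}(\Lambda_1E_i)-2\lambda_1h(X_i|Y_i,Z_i)\ \ge\ &\operatorname{tr}(\Lambda_1P^{-1})-2\lambda_1h_\gamma(X|Y)\\
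&+\operatorname{tr}(P^{-1}A_1P^{-1}\Delta_i)-O(m^{-2}).
\end{aligned}
$$

The same argument applies to $Y$, with the chain rule in reverse order.

On adding Steps 4 and 5, all terms in $\Delta_i$ and $\Delta_i'$ cancel, leaving $\Psi_m(\nu)\ge m\Psi(\gamma)-O(1/m)$. By (11), $\Psi(\mu)\ge\Psi(\gamma)-O(1/m)$. Let $m\to\infty$. ∎

### B. Proof of Theorem 1

Let $L_e$ and $L_e^0$ be the operator $L$ for $(P_e,Q_e)$ and $(P_e^0,Q_e^0)$, so that $N_e=L_e-L_e^0$.

**Step 1: A second form of $J_D$.** Under $\theta$, the test function $\tau_C$ of an edge is an edge statistic minus an affine function of the vertex blocks. By (9) and the Markov property, it has conditional mean zero given all variables on either side of that edge. It is therefore uncorrelated with the vertex blocks and with the test functions of other edges.

By (10), the edge blocks have residual covariance $\operatorname{diag}((L_e^0)^{-1})$ after linear regression on the vertex blocks. Equivalently, the principal submatrix of $\Gamma^{-1}$ on the edge blocks is $\operatorname{diag}(L_e^0)$. The Woodbury identity now turns (2) into

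$$
J_D=\Gamma^{-1}-\Gamma^{-1}[L^{-1}]\Gamma^{-1}. \tag{13}
$$

This defines $J_D$ continuously for all designs. Taking Schur complements shows that $J_D\succ0$ exactly when $D$ is regular.

The feasible designs form a compact set. It therefore suffices to treat positive rates, since the general case follows by letting the rates decrease to $R$.

**Step 2: The law given the transcript of one link.** Fix $e=(i,j)$, write $X^n=X_i^n$ and $Y^n=X_j^n$, and let $\Pi$ be the words on $e$. Removing $e$ splits the tree into two sides. Let $\mathcal A$ and $\mathcal B$ be all data and private coins on the sides of $i$ and $j$.

Given $W$, each event $\{\Pi=\pi\}$ is the intersection of an event in $\mathcal A$ and an event in $\mathcal B$. The Markov chain $\mathcal A-X^n-Y^n-\mathcal B$ therefore survives conditioning on $W$ and $\Pi$, or on $W$ and any prefix of $\Pi$. Moreover, the conditional law of $(X^n,Y^n)$ is proportional to $a(x^n)b(y^n)$ times its prior law, with $0\le a,b\le1$.

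Expand $I(X^n;\Pi|Y^n,W)$ over the rounds. Words sent by $j$ contribute zero, by the Markov chain. Each word sent by $i$ contributes at most its expected length. Hence

$$
I(X^n;\Pi|Y^n,W)\le nR_{ij},\qquad I(Y^n;\Pi|X^n,W)\le nR_{ji}. \tag{14}
$$

**Step 3: The residual on one link.** For a matrix $M$, let $\rho_e(M)$ be the residual of $(X^n)^\top M^{(n)}Y^n$ after projection on the closure of $L^2(X^n,\Pi,W)+L^2(Y^n,\Pi,W)$. We claim that, for any finite family $(M_l)$,

$$
\frac1n\sum_l\mathbb E\rho_e(M_l)^2\ \ge\ \min_{P,Q\ \text{satisfying (1)}}\ \sum_l\langle M_l,L^{-1}M_l\rangle. \tag{15}
$$

Let $(P,Q)$ be a minimizer and put $C_l=L^{-1}M_l$. In the variables $(P^{-1},Q^{-1})$, the constraints are convex and strictly feasible, and the gradient of the objective is the pair $(A_1,A_2)$ of Lemma 1. The Karush–Kuhn–Tucker conditions give $\lambda_1\ge0$ and $\Lambda_1\succeq0$ with $A_1=\lambda_1P-\Lambda_1$ and

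$$
\operatorname{tr}\big(\Lambda_1((P^0)^{-1}-P^{-1})\big)=0,\qquad\lambda_1\Big(2R_{ij}-\log\frac{\det P}{\det P^0}\Big)=0. \tag{16}
$$

The same holds for $Q$, with multipliers $\lambda_2,\Lambda_2$.

Apply Lemma 1 to the conditional laws of Step 2, replacing every matrix by its $n$-fold block-diagonal copy, and average over $(\Pi,W)$. By (14),

$$
2h(X^n|Y^n,\Pi,W)\ge n\log\det\big(2\pi e(P^0)^{-1}\big)-2nR_{ij}.
$$

Also $\operatorname{mmse}(X^n|Y^n,\Pi,W)\preceq((P^0)^{-1})^{(n)}$, and likewise for $Y^n$. By (16), the averaged entropy and MMSE terms of $\Psi$ are at most their values under $n$ copies of $\gamma_{P,Q}$. The averaged residual terms are therefore at least their Gaussian values. With (10), this proves (15).

**Step 4: Combining the links.** For a vector $v$ with edge blocks $M_e$, let $S_v$ be the sum of $v^\top(t(\mathbf X)-\theta)$ over the samples, and write $\rho_e=\rho_e(M_e)$. By the conditional Markov chain,

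$$
\mathbb E[\rho_e|\mathcal A,\Pi,W]=\mathbb E[\rho_e|\mathcal B,\Pi,W]=0 .
$$

The view $\mathcal V$, each $\rho_{e'}$ with $e'\ne e$, and each term of $S_v$ outside block $e$ is a function of one of these two triples. Thus $\mathbb E[S_v|\mathcal V]$ and the $\rho_e$ are mutually orthogonal, and $\mathbb E[S_v\rho_e]=\mathbb E\rho_e^2$. Bessel's inequality yields

$$
v^\top\Gamma J_{\mathcal V}\Gamma v=\operatorname{Var}\mathbb E[S_v|\mathcal V]\le n\,v^\top\Gamma v-\sum_e\mathbb E\rho_e^2 .
$$

Every $H'\succeq0$ can be written as $\sum_l(\Gamma v_l)(\Gamma v_l)^\top$. Summing over $l$ and using (15) and (13),

$$
\operatorname{tr}(H'J_{\mathcal V})\le n\max_{D\ \text{feasible}}\operatorname{tr}(H'J_D)\qquad\text{for all }H'\succeq0. \tag{17}
$$

**Step 5: Convexity.** Let $\mathcal J$ be the closed set of symmetric $J$ with $J\preceq J_D$ for some feasible $D$. Join two feasible designs, edge by edge, through the weighted geometric means

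$$
P_u=P^{1/2}(P^{-1/2}P'P^{-1/2})^uP^{1/2},\qquad0\le u\le1,
$$

and similarly $Q_u$. These means are monotone in both arguments [18] and their log-determinants are affine in $u$. The path is therefore feasible.

The operator $T=P_u\otimes Q_u$ satisfies $\ddot T=\dot TT^{-1}\dot T$, and $L-T$ is constant. Hence, by (8),

$$
\frac{d^2}{du^2}L^{-1}=L^{-1}\dot T\,(2L^{-1}-T^{-1})\,\dot TL^{-1}\succeq0 .
$$

By (13), $J_D$ is concave along the path, so $\mathcal J$ is convex. Its support function is finite only at matrices $H'\succeq0$. The separation theorem and (17) give $J_{\mathcal V}/n\in\mathcal J$. ∎

### C. Proof of Theorem 2

**Converse.** The van Trees inequality [19] states that, under a smooth compactly supported prior with finite Fisher matrix $J_{\rm prior}$,

$$
\mathbb E(\hat\eta-\eta)(\hat\eta-\eta)^\top\succeq\big(\mathbb EJ(\eta)+J_{\rm prior}\big)^{-1},
$$

where $J(\eta)$ is the Fisher information of the observation about $\eta$. We may take $\hat\eta$ bounded, since projecting it on the parameter ball in the seminorm of $H$ does not increase the loss.

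Choose $\delta\to0$ and $n\to\infty$ with $n\delta^2\to\infty$, and protocols whose risks approach the lower limit in Definition 1. Rescale a fixed prior to the ball of radius $\delta$, so that $J_{\rm prior}=O(\delta^{-2})=o(n)$.

Along a subsequence, the prior average of $J_{\mathcal V}/n$ converges to some $\bar J$. Designs feasible at nearby $(\theta,R)$ are bounded, and their limit points are feasible at $(\theta(\eta_0),R)$. Thus (17) passes to the limit, and $\bar J\in\mathcal J$.

A regular feasible design $D^\circ$ exists: take suitable scalar multiples of $P_e^0$ and $Q_e^0$. By convexity, for each $\epsilon\in(0,1)$ some feasible $D$ satisfies $J_D\succeq(1-\epsilon)\bar J+\epsilon J_{D^\circ}$. This $D$ is regular, and eventually

$$
\frac1n\big(\mathbb EJ(\eta)+J_{\rm prior}\big)\preceq\frac{G^\top J_DG}{1-\epsilon}.
$$

The lower limit is therefore at least $1-\epsilon$ times the right side of (3).

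**Achievability.** We first implement Step 1 of Algorithm 1.

**Lemma 2.** *Let $I_0=\frac12\log(\det P/\det P^0)$ and $\epsilon>0$. Using public coins, party $i$ can generate $U^n$ with exactly the required conditional law and send one word of length $n(I_0+3\epsilon)+O(1)$. From this word, party $j$ recovers $U^n$ with probability $1-O(n^{-2})$, uniformly in a neighborhood of $\theta_0$.*

*Proof.* It suffices to convey $U'=\Omega_1^{1/2}X+\mathcal N(0,I)$ and set $U=\Omega_1^{1/2}U'$. Let $f(u|x^n)$ be the density of the $n$ copies of $U'$ given $X^n$. Let $f_0(u|y^n)$ be their density given $Y^n$ under $\theta_0$.

The public coins specify a unit-intensity Poisson process of points $(u,z)$ with $z>0$. Each point has an independent uniform label from a set of size $\lceil e^{n(I_0+3\epsilon)}\rceil$. Party $i$ selects the point minimizing $z/f(u|X^n)$ and sends its label. By the mapping theorem, the selected $u$ has density $f(\cdot|X^n)$, and the minimum is a standard exponential variable.

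Party $j$ looks for a unique point with this label in the region $\{z\le e^{n(I_0+2\epsilon)}f_0(u|Y^n)\}$. The expected number of other points there with the same label is at most $e^{-n\epsilon}$. The selected point lies in the region unless the minimum exceeds $e^{n\epsilon}$ or $\log(f/f_0)>n(I_0+\epsilon)$.

The log-ratio is a sum of $n$ independent quadratic functions of Gaussian vectors. Each has mean $I_0$ at $\theta_0$, and hence mean at most $I_0+\epsilon/2$ nearby. A fourth-moment bound gives probability $O(n^{-2})$ for the last event. ∎

Fix a regular feasible design and multiply all $\Omega$'s by a factor slightly below one. By (7), the design stays regular, and $J_D$ changes arbitrarily little. Every nonzero $\Omega$ now has slack in its rate constraint, and a zero $\Omega$ needs no message. By Lemma 2, Algorithm 1 meets the budget for large $n$.

Outside an event of probability $O(n^{-2})$, its output satisfies $\hat\theta=\tilde\theta+O(1/n)$. The matrix $n\operatorname{Cov}\tilde\theta$ does not depend on $n$, is continuous in $\theta$, and equals $J_D^{-1}$ at $\theta_0$. Also $\mathbb E|\tilde\theta-\theta|^4=O(n^{-2})$.

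Let $B=(G^\top J_DG)^{-1}G^\top J_D$. The map $\eta\mapsto B\theta(\eta)$ has Jacobian $I$ at $\eta_0$. On a small closed ball around $B\theta_0$, it has an inverse whose Jacobian is within $\epsilon$ of $I$. Let $\hat\eta$ be this inverse at $B\hat\theta$ when $B\hat\theta$ lies in the ball, and $\eta_0$ otherwise. For small $\delta$, with probability $1-O(n^{-2})$,

$$
|\hat\eta-\eta-B(\tilde\theta-\theta)|\le\epsilon|B(\tilde\theta-\theta)|+O(1/n).
$$

Since $\hat\eta$ is bounded, the exceptional event contributes $O(1/n)$ to the normalized risk. Let $n\to\infty$, then $\delta\to0$, then $\epsilon\to0$. The upper limit is at most

$$
\operatorname{tr}(HBJ_D^{-1}B^\top)=\operatorname{tr}\big(H(G^\top J_DG)^{-1}\big).
$$

Taking the infimum over $D$ completes the proof. ∎

### D. Proofs of Proposition 1 and the Corollaries

**Proposition 1.** Here $N^{-1}=T(I-T)^{-1}$ with $T=P^{-1}\otimes Q^{-1}\prec I$. Define $r_a,s_b\ge0$ by $(P^{-1})_{aa}=e^{-2r_a}$ and $(Q^{-1})_{bb}=e^{-2s_b}$. Hadamard's inequality gives $\sum_ar_a\le R_{ij}$ and $\sum_bs_b\le R_{ji}$.

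The function $z/(1-z)$ is convex on $[0,1)$. Jensen's inequality for the spectral measure of $T$ shows that the diagonal entry of $N^{-1}$ at $(a,b)$ is at least $g(r_a+s_b)$. Diagonal $P$ and $Q$ give equality. Mixing an optimal allocation with a small amount of the uniform one makes the design regular. ∎

**Corollary 1.** The pooled risk is $\sigma^2(p+q)$, the asymptotic risk of least squares. Choose coordinates in which $(X,Z)$ has covariance $I$ and $\beta$ is parallel to the first axis. Let party 2 use the coordinates $Z$ and $Y'=Y-\alpha^\top Z$, with $\alpha$ fixed at $\eta_0$. Then

$$
P^0=I+\beta\beta^\top/\sigma^2,\qquad Q^0=\operatorname{diag}(I,\sigma^{-2}).
$$

By the normal equations, a perturbation $(C_z,C_y)$ of the cross-covariance of $X$ with $(Z,Y')$ changes $(\beta,\alpha)$ by $(C_y,-C_z^\top\beta)$ to first order. After rescaling so that $P^0=I$ and $Q^0=I$, the only nonzero weights in (5) are

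$$
h_{1y}=\sigma^2(1-\kappa),\qquad h_{ay}=\sigma^2\ \ (a\ge2),\qquad h_{1b}=\sigma^2\kappa\ \ (1\le b\le q).
$$

Given any allocation, put $r=r_1+\sum_{b\le q}s_b$. Then $r_1+s_y\le R_{\rm sum}$, $r_1+s_b\le r$, and $r_a+s_y\le R_{\rm sum}-r$ for $a\ge2$. Since $g$ decreases, the stated value is a lower bound. The allocation $r_1=r$, $s_y=R_{\rm sum}-r$ attains it. ∎

**Corollary 2.** The pooled risk is $\sum_kd_kd_0$. A perturbation $C$ of the cross-covariance of $X_k$ and $Y$ changes $\Phi_k$ by $C\Sigma_0^{-1}$, at loss $\|\Sigma_k^{-1/2}C\Sigma_0^{-1/2}\|_F^2$. On this edge $P^0=\Sigma_k^{-1}$, and $\Sigma_0^{-1/2}(Q^0)^{-1}\Sigma_0^{-1/2}$ has eigenvalues $1-\rho_{kb}^2$. Proposition 1 thus applies with $h_{ab}=1-\rho_{kb}^2$. These weights do not depend on $a$, so equal $r_a$ are optimal by the convexity of $g$. ∎

### E. Proof of Theorem 3

**Achievability.** Take $0<R_k'<R_k$, $\omega_k=e^{2R_k'/d_k}-1$ and $\Omega_k=\omega_kI$. Each party posts one description as in Lemma 2, with $f_0$ replaced by the density of $\mathcal N(0,(1+\omega_k)I)$. Decoding then needs no side information. For every $\Sigma\preceq I$, the per-sample log-ratio has mean at most $R_k'$ and uniformly bounded fourth moment. The proof of the lemma therefore applies uniformly in $\Sigma$.

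Each pair of parties now computes and posts the averages of Algorithm 1 with $P^0=I$, $Q^0=I$ and $F=0$. The identity (6) is algebraic and still holds, with

$$
N=\big((1+\omega_i)(1+\omega_j)-1\big)I .
$$

Since $\Sigma\preceq I$, each entry of $N^{-1}\zeta$ has variance at most $g(R_i'/d_i+R_j'/d_j)$. The normalized risk of the sample covariance is $(\operatorname{tr}\Sigma)^2+\operatorname{tr}(\Sigma^2)\le d(d+1)$. Clip the estimated entries to $[-1,1]$, so that decoding failures are negligible, and let $R_k'\uparrow R_k$.

**Converse.** We move the correlation into public coins, as in [7, Section 8]. Fix $c\in(0,1)$. Give the entries of $\Sigma$ on and above the diagonal independent smooth priors of finite Fisher information, with supports so small that $cI\prec\Sigma\prec I$.

For any such $\Sigma$, write $\mathbf X=\mathbf W+\sqrt c\,\mathbf X'$, where $\mathbf W\sim\mathcal N(0,\Sigma-cI)$ and $\mathbf X'\sim\mathcal N(0,I)$ are independent. A perturbation of $\Sigma$ can be realized by perturbing only the covariance of $\mathbf X'$, by $1/c$ times as much. Revealing $\mathbf W^n$ can only increase the Fisher information. Revealing all the data shows that it is at most $n/c^2$ for an off-diagonal entry and $n/(2c^2)$ for a diagonal one.

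For a block $(i,j)$ with $i\ne j$, regard $\mathbf W^n$ and the data and coins of all other parties as public. What remains is a two-party protocol on $(X_i',X_j')$, at a point where $F=0$, $P^0=I$ and $Q^0=I$. By Theorem 1 and (13), the Fisher informations of the $d_id_j$ entries of the block sum to at most

$$
\frac n{c^2}\big(d_id_j-\operatorname{tr}P^{-1}\operatorname{tr}Q^{-1}\big)\le\frac{n\,d_id_j}{c^2}\Big(1-e^{-2R_i/d_i-2R_j/d_j}+o(1)\Big),
$$

where we used $\operatorname{tr}P^{-1}\ge d_i(\det P)^{-1/d_i}$ and its analogue for $Q$.

Apply the scalar van Trees inequality to each entry, and use the convexity of $1/z$ within each block. The lower limit of the normalized risk is at least

$$
c^2\Big[\sum_kd_k(d_k+1)+\sum_{i\ne j}\frac{d_id_j}{1-e^{-2R_i/d_i-2R_j/d_j}}\Big].
$$

Since $1/(1-e^{-2r})=1+g(r)$, letting $c\uparrow1$ gives the stated value. ∎
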